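# How Many Discount Factors Do Nonstationary Bandits Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonstationary bandits with time-varying action sets in which the learner remembers the past through $k$ discounted sums, or through any linear time-invariant recursion of order $k$, and may act on this memory by an arbitrary rule. For Gaussian linear rewards, we determine the minimax dynamic regret for every $k$, up to factors polynomial in $k$, the dimension and $\log T$. It is

$$
T\Big(\frac{P_T}{T}\Big)^{\frac{4\cdot 3^{k-1}-2}{4\cdot 3^{k}-5}}\ \text{ under drift},\qquad T\Big(\frac{\Gamma_T}{T}\Big)^{\frac{k}{2k+1}}\ \text{ under abrupt changes},
$$

where $T$ is the horizon, $P_T$ the path length and $\Gamma_T$ the number of changes. Hence no fixed number of discount factors attains the unrestricted rates $P_T^{1/3}T^{2/3}$ and $\sqrt{\Gamma_TT}$. The first requires $\Theta(\log\log T)$ factors and the second requires $\Theta(\log T/\log\log T)$. The lower bounds use at most two actions per round, with action sets that react to past choices. The deterministic version of our algorithm also applies to generalized linear bandits.

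## 1 Introduction

In a nonstationary parametric bandit, the learner picks $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ and receives a reward with mean $\mu(x_t^\top\theta_t^\star)$, while the unknown parameter $\theta_t^\star$ moves. Its movement is measured by the path length $P_T$ or by the number of changes $\Gamma_T$. The optimal dynamic regret rates are $P_T^{1/3}T^{2/3}$ and $\sqrt{\Gamma_TT}$ (Besbes et al., 2014; Cheung et al., 2019; Wei and Luo, 2021).

Discounting is a cheap way to follow the parameter, because its statistics update recursively (Russac et al., 2019; Wang et al., 2026). Lee and Oh (2026) brought this advantage to generalized linear bandits (GLBs) through discounted online mirror descent (DOMD). Their rates, $P_T^{1/4}T^{3/4}$ and $\Gamma_T^{1/3}T^{2/3}$, are polynomially worse than optimal. The optimal methods in Table 1 instead combine logarithmically many learners through restarts, tests or a master algorithm.

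**Table 1.** Dynamic regret, omitting the dimension, link constants and logarithms. Here $\alpha_k=\frac27,\frac{10}{31},\frac{34}{103},\dots$ for $k=1,2,3,\dots$

| Setting | Paper | Memory | Action sets | Regret |
|---|---|---|---|---|
| Drifting | Wei and Luo (2021) | restarted ensemble | fixed | $P_T^{1/3}T^{2/3}$ |
| | Hu et al. (2026) | restarted ensemble | varying | $P_T^{1/3}T^{2/3}$ |
| | Lee and Oh (2026) | one discount factor | varying | $P_T^{1/4}T^{3/4}$ |
| | **This work** (Theorems 1, 2) | linear, order $k$ | varying | $P_T^{\alpha_k}T^{1-\alpha_k}$, **tight** |
| Piecewise | Wei and Luo (2021) | restarted ensemble | fixed | $\sqrt{\Gamma_TT}$ |
| | Lee and Oh (2026) | one discount factor | varying | $\Gamma_T^{1/3}T^{2/3}$ |
| | **This work** (Theorems 1, 3) | linear, order $k$ | varying | $\Gamma_T^{\frac k{2k+1}}T^{\frac{k+1}{2k+1}}$, **tight** |

The gap could come from the analysis, from the optimistic action rule, or from the memory itself. We therefore ask:

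> *What is the smallest regret that any action rule can obtain from $k$ discounted statistics?*

We answer this for every $k$ in both settings.

**Technical difficulties.** The first difficulty is that a bandit learner writes its own memory. An arbitrary rule can store information in the digits of a Gram matrix by timing its actions. A lower bound has to close this channel exactly.

The second difficulty is that statistics can be compared. Two slow averages may reveal a change long before either has adapted to it. A hard instance must look stationary to all $k$ statistics jointly.

The third difficulty is to exploit such comparisons optimally. An adversary can repeatedly restore agreement between estimates, and a linear memory cannot record that they once disagreed. We need a sharp bound on the drift that these restorations cost.

**Contributions.**

- We prove lower bounds for every linear memory of order $k$ and every randomized, time-dependent action rule (Theorem 1).
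- We match the drifting bound by exploring in proportion to the disagreement between discounted estimates (Theorem 2).
- We match the piecewise-stationary bound with a deterministic index rule, which also works with DOMD estimators (Theorem 3).
- We deduce how many discount factors are necessary and sufficient for the unrestricted rates (Corollary 4).

## 2 Related Works

**Discounting in bandits.** Discounting has been analyzed for finite-armed bandits (Garivier and Moulines, 2011), linear bandits (Russac et al., 2019; Kim and Tewari, 2020) and GLBs (Wang et al., 2026; Lee and Oh, 2026). Early claims of $T^{2/3}$ regret for linear bandits were corrected to $T^{3/4}$ by Zhao and Zhang (2021). Wei and Luo (2021) remark that approaches with a fixed discount factor give $\Gamma_T^{1/3}T^{2/3}$ at best. We know of no published lower bound, beyond the unrestricted ones, that covers all action rules built on several discount factors.

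**Number of time scales.** With full information, adaptive methods usually keep $\Theta(\log T)$ learners (Hazan and Seshadhri, 2009). Lu and Hazan (2022) reduce this to $O(\log\log T)$ at a small polynomial cost in regret, and show limits of their own proof technique. Hierarchies of exponents also arise in batched bandits (Perchet et al., 2016).

**Borrowed ideas.** Our clipping of estimates is in the spirit of Lepski (1990) and of the levels of Auer (2002). A squared bonus appears in reward-biased estimation (Hung et al., 2021). Log-determinant exploration is due to Foster et al. (2020). Nearly collinear actions are known to amplify small biases (Lattimore et al., 2020; Zhao and Zhang, 2021). Lemma A.2 is an elementary version of a device of Halász used for Turán-type inequalities (see Kós, 2008).

## 3 Preliminaries

**Notations.** We write $\|x\|_M=\sqrt{x^\top Mx}$ and $y_+=\max\{y,0\}$, and assume $T\ge3$. Define

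$$
\sigma_k=4\cdot3^{k-1}-2,\qquad \alpha_k=\frac{\sigma_k}{3\sigma_k+1}.
$$

Thus $\sigma_1=2$ and $\sigma_{k+1}=3\sigma_k+4$.

### 3.1 Nonstationary Linear and Generalized Linear Bandits

The path $(\theta_t^\star)$ is fixed in advance and satisfies $\|\theta_t^\star\|_2\le S$. Each $\mathcal X_t$ is a nonempty compact subset of the unit ball. It may depend on the history, as in Abbasi-Yadkori et al. (2011) and Hu et al. (2026). We consider two reward models.

- **Linear model.** Here $S=1$, $\mu$ is the identity, and $r_t=x_t^\top\theta_t^\star+\xi_t$ with independent standard Gaussian $\xi_t$. We set $c_\mu=k_\mu=1$.
- **Bounded GLB.** As in Lee and Oh (2026), $r_t\in[0,R]$ follows a canonical exponential family with natural parameter $x_t^\top\theta_t^\star$, and $0<c_\mu\le\mu'\le k_\mu$ on $[-S,S]$. We treat $S,R,k_\mu$ and the dispersion as constants.

With $x_t^\star\in\arg\max_{x\in\mathcal X_t}x^\top\theta_t^\star$, the dynamic regret is

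$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(x_t^{\star\top}\theta_t^\star)-\mu(x_t^\top\theta_t^\star)\big).
$$

**Setting 1: Drifting environment.** A known budget $P$ bounds $P_T=\sum_{t<T}\|\theta_{t+1}^\star-\theta_t^\star\|_2$.

**Setting 2: Piecewise-stationary environment.** A known budget $\Gamma$ bounds $\Gamma_T=\sum_{t<T}\mathbf 1\{\theta_{t+1}^\star\ne\theta_t^\star\}$.

### 3.2 Linear Memory

**Definition.** Fix $v\in\mathbb R^k$ and $A\in\mathbb R^{k\times k}$ with spectral radius at most one, and put $g_i=A^iv$. A learner has *linear memory of order $k$* if $x_t$ is a measurable function of $t$, $\mathcal X_t$, an independent random seed, and

$$
Z_t=\Big(\sum_{s<t}g_{t-1-s}\otimes x_sr_s,\ \ \sum_{s<t}g_{t-1-s}\otimes x_sx_s^\top,\ \ \sum_{s<t}g_{t-1-s}^{\otimes2}\otimes x_sx_s^\top\Big).
$$

The pair $(A,v)$ is deterministic and may depend on $T$, $d$ and the budget.

Taking $A=\mathrm{diag}(\gamma_1,\dots,\gamma_k)$ and $v=(1,\dots,1)$ gives the discounted sums

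$$
b_t^j=\sum_{s<t}\gamma_j^{t-1-s}x_sr_s,\qquad V_t^j=\sum_{s<t}\gamma_j^{t-1-s}x_sx_s^\top .
$$

The third component of $Z_t$ contains the extra matrix used by Russac et al. (2019). Order one thus covers discounted UCB and discounted Thompson sampling. Higher orders include repeated exponential smoothing and oscillating filters. The rule sees $Z_t$ with infinite precision.

## 4 Algorithm and Main Results

We first give the lower bounds (Subsection 4.1), then the algorithm (Subsection 4.2), and then its guarantees in the two settings (Subsections 4.3 and 4.4).

### 4.1 Limits of Linear Memory

**Theorem 1 (Lower bounds).** There is an absolute constant $C$ such that the following holds with $\kappa=(2k\log T)^C$. Let $d\ge2$ and $P,\Gamma\in[\kappa,T]$. In the linear model, every learner with linear memory of order $k$ satisfies

$$
\sup_{P_T\le P}\mathbb E\,\mathrm{Reg}_T\ge\frac T\kappa\Big(\frac PT\Big)^{\alpha_k},\qquad
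\sup_{\Gamma_T\le\Gamma}\mathbb E\,\mathrm{Reg}_T\ge\frac T\kappa\Big(\frac\Gamma T\Big)^{\frac k{2k+1}}.
$$

The hard instances have $|\mathcal X_t|\le2$.

**Discussion of Theorem 1.** Since $\alpha_k<1/3$ and $k/(2k+1)<1/2$, no choice of bonus, randomization or tuning makes a fixed number of discount factors optimal.

The theorem uses action sets that react to past actions. It also uses Gaussian noise, since with discrete rewards one exact discounted sum can encode the whole reward history. It does not cover restarts, sliding windows or nonlinear recursions such as DOMD itself. The proof is in Appendix A.

**Proof sketch of Theorem 1.** Suppose the learner aims at regret $\epsilon$ per round.

**1) A missing time scale.** An arm with gap $\Delta$ can be tried only at rate $\epsilon/\Delta$, so learning its sign takes $u=1/(\epsilon\Delta)$ rounds. The $k$ time scales of $A$ leave some range $(u,w)$ uncovered. The faster modes hold too few samples to reveal the sign.

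**2) Erasing the learner's trace.** After a pull, the arm is briefly withdrawn. Forced actions then make the law of the memory independent of whether and when the pull occurred.

**3) Saturating the slow modes.** Over $n$ rounds, the pulls deposit a signal of size $\epsilon n$. We precede them by $w$ forced actions with component $\epsilon n/\sqrt w$ along the arm. Their noise covers the signal in all slow modes at once.

**4) Saving path length.** The arm remains good for a long period. Every $n$ rounds, a second coordinate moves by $u^{-1/2}$ to cancel the accumulated signal. Disguising the forced actions of step 3 costs another $n/(u\sqrt w)$ every $w$ rounds. These costs balance at $n=u^{1/4}w^{3/4}$, which produces the factor $3$ in $\sigma_k$. If only one mode is slow, it cannot be checked against another, and $n=w$ is possible.

### 4.2 Action Selection

We run $k$ estimators $(\theta_t^j,H_t^j)$ on the same data, with discount factors $\gamma_j=1-1/w_j$ and $2\le w_j\le T$. In the linear model, $H_t^j=I_d+V_t^j$ and $\theta_t^j=(H_t^j)^{-1}b_t^j$. For bounded GLBs, we use the DOMD iterate and curvature matrix of Lee and Oh (2026), with their step size and regularization. Let

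$$
\mathcal V_t^j=\sqrt{w_j}\sum_{p<t}\gamma_j^{(t-1-p)/2}\|\theta_{p+1}^\star-\theta_p^\star\|_2 .
$$

In both models and under any action rule, with probability at least $1-T^{-2}$, for all $j\le k$ and $t\le T$,

$$
\|\theta_t^j-\theta_t^\star\|_{H_t^j}\le\beta+\iota\mathcal V_t^j,\qquad
\sum_{s\le T}\|x_s\|_{(H_s^j)^{-1}}^2\le\frac{ET}{w_j}.\tag{1}
$$

Here $\beta^2=O(d\log(kT))$, $\iota=O(1)$ and $E=O(c_\mu^{-1}d\log T)$ do not depend on the $w_j$. For DOMD, these are the confidence theorem and the discounted elliptical potential lemma of Lee and Oh (2026). For the linear model, Appendix B.3 proves (1) with $\iota=1$. We take $\beta\ge1$ and $E\ge4$, and put $Q=\beta^2E$.

Fix $\Delta_0=2\max\{S,1\}$ and tolerances $\Delta_1\ge\dots\ge\Delta_k=\epsilon$, and set $w_j=Q/(\epsilon\Delta_j)$. Estimator $j$ proposes the score

$$
U_t^j(x)=x^\top\theta_t^j+s_t^j(x),\qquad s_t^j(x)=\frac{\beta^2}{\Delta_j}\|x\|^2_{(H_t^j)^{-1}}.
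$$

A slower estimator may correct a faster one only within the faster one's tolerance. Starting from $F_t^0=0$, let

$$
F_t^j(x)=\text{the point of }\big[F_t^{j-1}(x)-\Delta_{j-1},\,F_t^{j-1}(x)+\Delta_{j-1}\big]\text{ nearest to }U_t^j(x).\tag{2}
$$

The *greedy rule* maximizes $F_t=F_t^k$ over $\mathcal X_t$.

The *randomized rule*, for the linear model, also measures disagreement. For $j<k$, define

$$
\bar H_t^j=\Big(\frac{w_k}{w_j}-1\Big)I_d+V_t^k-V_t^j,\qquad \bar\theta_t^j=(\bar H_t^j)^{-1}(b_t^k-b_t^j).
$$

The vector $\bar\theta_t^j$ is a slow running average of past values of $\theta^j$, and it needs no additional memory. Put

$$
D_t=1+\sum_{j<k}\|\theta_t^j-\bar\theta_t^j\|_{H_t^j},\qquad\epsilon_t=\epsilon D_t.
$$

The rule draws $x_t$ from a distribution $p_t$ on $\mathcal X_t$ that maximizes

$$
\mathbb E_{x\sim p}F_t(x)+\epsilon_t\log\det\mathbb E_{x\sim p}[xx^\top],\tag{3}
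$$

where the determinant is taken on the span of $\mathcal X_t$.

> **Algorithm 1: `ClipDisc` (Clipped Discounting)**
>
> **Require:** tolerances $\Delta_1,\dots,\Delta_k$. For $t=1,\dots,T$:
> 1. Observe $\mathcal X_t$ and form $F_t$ by (2).
> 2. Choose $x_t$ by the greedy or the randomized rule, and observe $r_t$.
> 3. Update all $k$ estimators with $(x_t,r_t)$.

The algorithm stores $O(kd^2)$ numbers between rounds. In the linear model, both rules have linear memory of order $k$. If a tuning below gives $\epsilon\ge1$, the stated bound is trivial. Otherwise each tuning ensures $2\le w_j\le T$.

### 4.3 Dynamic Regret Bound under Drifting Setting

**Theorem 2.** Let $1\le P\le T$ and $P_T\le P$.

**(i)** In the linear model, take $\epsilon=\sqrt Q\,(P/T)^{\alpha_k}$, $\rho=\epsilon^{-1/\sigma_k}$, and $\Delta_j=2\epsilon\rho^{\sigma_{k-j}}$ for $j<k$. The randomized rule satisfies

$$
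\mathbb E\,\mathrm{Reg}_T\le(2dk\log T)^{O(1)}\,T(P/T)^{\alpha_k}.
$$

**(ii)** In either model, let $\sigma'=2^{k+1}-2$. Take

$$
\epsilon=\max\Big\{\sqrt{Q/T},\ \Big(\frac{Q^{3/2}P}{\beta T}\Big)^{\frac{\sigma'}{3\sigma'+1}}\Big\},\qquad \rho=\epsilon^{-1/\sigma'},\qquad\Delta_j=\epsilon\rho^{2^{k-j+1}-2}\quad(j\ge1).
$$

With probability at least $1-T^{-2}$, the greedy rule satisfies $\mathrm{Reg}_T=O(k\epsilon T)$.

**Discussion of Theorem 2.** Part (i) matches Theorem 1. Plain discount factors are therefore optimal among all linear memories of the same order. The key step is Lemma B.3. If drift enlarges the confidence radius to $C$ during a window, the usual bound on the total squared prediction error is $C^2$. On rounds where the estimates agree, the total truncated error is only $C^{4/3}$.

Part (ii) has a weaker exponent for $k\ge2$, but covers GLBs. With $O(\log\log T)$ copies of DOMD, its leading term is $\widetilde O(c_\mu^{-1/2}d^{5/6}P^{1/3}T^{2/3})$. The proof is in Appendix B.

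### 4.4 Dynamic Regret Bound under Piecewise-Stationary Setting

**Theorem 3.** Let $1\le\Gamma\le T$ and $\Gamma_T\le\Gamma$. Take $\epsilon=(Q\Gamma/T)^{k/(2k+1)}$ and $\Delta_j=\epsilon^{j/k}$ for $j\ge1$. In either model, with probability at least $1-T^{-2}$, the greedy rule satisfies

$$
\mathrm{Reg}_T=O(k\epsilon T\log T)=\widetilde O\Big(kT\Big(\frac{d^2\Gamma}{c_\mu T}\Big)^{\frac k{2k+1}}\Big).
$$

**Discussion of Theorem 3.** For $k=1$ this is the rate of Lee and Oh (2026). By Theorem 1, no rule based on one discounted least-squares estimator improves its exponents. A second factor already gives $\Gamma^{2/5}T^{3/5}$. The proof is in Appendix C.

**Corollary 4.** Consider the linear model with fixed $d\ge2$ and $P=\Gamma=T^c$, where $c\in(0,1)$ is fixed. The least order of linear memory that attains regret $\widetilde O(P^{1/3}T^{2/3})$ is $\Theta(\log\log T)$. The least order that attains $\widetilde O(\sqrt{\Gamma T})$ is $\Theta(\log T/\log\log T)$.

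*Proof.* Let $k\le\log T$. By Theorems 1–3, up to powers of $\log T$, the best regret at order $k$ exceeds the two targets by the factors $(T/P)^{1/(9\sigma_k+3)}$ and $(T/\Gamma)^{1/(4k+2)}$. These are polylogarithmic exactly when $\sigma_k$, respectively $k$, is $\Omega(\log T/\log\log T)$. ∎

## 5 Conclusion

We found the regret exponents of linear memory of every order, under both drift and abrupt changes. The suboptimality of discounted least squares is a property of what it stores, and abrupt changes require almost exponentially more time scales than drift does. We did not determine the sharp dependence on $d$, the exponents for action sets fixed in advance, or the power of time-varying recursions.

# Appendix

## A Proof of Theorem 1

It suffices to take $d=2$. In this appendix, $\lesssim$ and $\asymp$ hide factors $(2k\log T)^{O(1)}$, and new notation is local. The *time scale* of an eigenvalue $z$ of $A$ is $1/\log(1/|z|)\in[0,\infty]$. Eigenvalues are counted with multiplicity.

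### A.1 Main Proof of Theorem 1

**Lemma A.1 (A missing time scale).** Let $\epsilon\in(0,1)$, $1/\epsilon\le u\le\epsilon^{-2}$, $u<w$ and $n\in[u,w]$. Suppose that no time scale lies in $(u,w)$, and that $\epsilon^2uT/w$ exceeds a sufficiently large absolute power of $2k\log T$. Suppose also that

- (a) $w\le\epsilon^{-2}$, or
- (b) $n=w$ and at most one time scale is at least $w$.

Then some instance with $|\mathcal X_t|\le2$ has

$$
\mathbb E\,\mathrm{Reg}_T\gtrsim\epsilon T,\qquad\Gamma_T\lesssim\frac{\epsilon^2uT}n,\qquad P_T\lesssim1+\epsilon^2T\Big(\frac{\sqrt u}n+\frac n{w^{3/2}}\Big).
$$

In case (b), the term $n/w^{3/2}$ can be omitted.

*Proof of Theorem 1.* In each setting we choose a grid

$$
1/\epsilon=u_0<\dots<u_k=\epsilon^{-2}<u_{k+1}=\rho\epsilon^{-2}.
$$

One of the $k+1$ intervals $(u_j,u_{j+1})$ contains no time scale. Take the first such $j$ and set $(u,w)=(u_j,u_{j+1})$. Each earlier interval contains a time scale, so at most $k-j$ time scales are at least $w$.

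*Piecewise-stationary setting.* Put $\Gamma'=\Gamma/\sqrt\kappa$, $\epsilon=(\Gamma'/T)^{k/(2k+1)}$, $\rho=\epsilon^{-1/k}$ and $u_i=\rho^i/\epsilon$. Take $n=w$. Then $\epsilon^2uT/w=\Gamma'\ge\sqrt\kappa$. Case (a) applies if $j<k$, and case (b) applies if $j=k$. The instance has $\Gamma_T\lesssim\Gamma'$.

*Drifting setting.* Put $P'=P/\sqrt\kappa$, $\epsilon=(P'/T)^{\alpha_k}$ and $\rho=\epsilon^{-1/\sigma_k}$. For $i<k$, let $u_i=\epsilon^{-2}\rho^{-\sigma_{k-i}}$. Then $\epsilon^2uT/w\ge\epsilon^3T/\rho=P'\ge\sqrt\kappa$.

If $j\le k-2$, use case (a) with $n=u^{1/4}w^{3/4}$. The recursion for $\sigma_i$ gives

$$
\frac{\sqrt u}n=\frac n{w^{3/2}}=\Big(\frac u{w^3}\Big)^{1/4}=\frac\epsilon\rho .
$$

If $j\in\{k-1,k\}$, use case (b), where again $\sqrt u/n=\epsilon/\rho$. In all cases, $P_T\lesssim P'$.

For large $C$, the factor $\sqrt\kappa$ dominates the hidden factors. Both budgets are then respected, and the regret is at least $\epsilon T/\sqrt\kappa$. This implies the claimed bounds. ∎

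### A.2 Proof of Lemma A.1

**Step 1: Parameters.** Let $K=k+k^2$, $N=K^3$, $J=N^2+N+1$ and $\ell=N^{C_0}$, where $C_0$ is a large absolute integer. Define

$$
\begin{gathered}
M=2\ell\Big\lceil\frac1{\epsilon^2u}\Big\rceil,\quad B=(2N+1)M,\quad a=\frac{8N}M,\quad m=\Big\lceil\frac{3u\log T}B\Big\rceil,\quad h=km,\\
\Delta=\frac1{\ell\sqrt h},\quad\eta=2\Delta\sqrt a,\quad n_0=\Big\lceil\frac n{\ell B}\Big\rceil,\quad W=Jn_0\Big\lceil\frac wn\Big\rceil,\quad\Lambda=(3N^2+3N+1)W.
\end{gathered}
$$

Put $\phi=\epsilon n/(2\sqrt w)$ in case (a) and $\phi=\sqrt a$ in case (b). In both cases $\phi\le1/2$. Since $B\lesssim u\le n$,

$$
M\asymp B\asymp\frac1{\epsilon^2u},\quad\Delta\asymp\frac1{\epsilon u},\quad\eta\asymp u^{-1/2},\quad n_0B\asymp n,\quad\Lambda B\asymp w.\tag{A.1}
$$

From $Ba\le24N^2$ and $M^2h\ge Mu/(2N+1)\ge\epsilon^{-2}$, we also get

$$
\eta\sqrt{Bh}\le10N/\ell,\qquad\Delta/M\le\epsilon/\ell.\tag{A.2}
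$$

**Step 2: Erasing the learner's trace.** Divide time into blocks of $B$ rounds. A *forced block with design $y$* offers $\{0\}$ for $M$ rounds and $\{y\}$ in its remaining rounds.

A *test block* offers $\{0,e_2\}$ during its first $M$ rounds until the learner pulls $e_2$, and offers $\{0\}$ for the rest of those $M$ rounds. In each later round $i$ of the block, it offers $\{\sqrt{a+c_i}\,e_2\}$. If there was no pull, $c_i=0$. If the pull was in round $s$, then

$$
c_i=\frac1M\sum_{L=M}^{2M-1}\sum_{l=1}^Np_l^{(L)}\mathbf 1\{i=s+lL\}.
$$

Here $p^{(L)}$ comes from Lemma A.2(i), with lag $L$ and the eigenvalues of both $A$ and $A\otimes A$. All indices $s+lL$ lie in $(M,B]$, and $|c_i|\le a$, so the actions are well defined.

The polynomial $z^{B-s}+\sum_ic_iz^{B-i}$ is an average of the polynomials $z^{B-s}p^{(L)}(z^{-L})$. By Cayley–Hamilton, it vanishes at $A$ and at $A\otimes A$. Therefore the sums over the block

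$$
\sum_ix_{i,2}^2\,g_{B-i}\qquad\text{and}\qquad\sum_ix_{i,2}^2\,g_{B-i}^{\otimes2}
$$

equal those of a forced block with design $\sqrt a\,e_2$.

The parameter will be constant within blocks. The two sums then determine the block's contribution to the Gram components of $Z$, and the mean and covariance of its contribution to the reward component. Playing $0$ adds nothing to the memory, so the pull time is a function of the seed and the memory at the start of the block. Given the seed and the past, the reward contribution is therefore Gaussian, with a law that does not depend on the learner.

By induction, **at block boundaries the memory is independent of the seed, and has the law it would have if every test block were a forced block with design $\sqrt a\,e_2$.**

Let $y_i$ be the design of block $i$ in this sense, and let $\chi(z)=\det(zI_k-A^B)$. At the start of block $I$, block $i<I$ has *age* $I-1-i$. For a sequence $\nu=(\nu_i)_{i<I}$, define

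$$
\mathrm{In}(\nu)=\sum_{i<I}\nu_iy_iz^{I-1-i}.
$$

Let $\mathbb Q(\nu)$ be the law of the memory when the rewards of action $y_i$ in block $i$ have mean $\nu_i$. Congruences below are coordinatewise modulo $\chi$. Cayley–Hamilton and Pinsker's inequality give

$$
\mathrm{In}(\nu)\equiv\mathrm{In}(\nu')\ \Rightarrow\ \mathbb Q(\nu)=\mathbb Q(\nu'),\qquad
\mathrm{TV}\big(\mathbb Q(\nu),\mathbb Q(\nu')\big)\le\tfrac12\sqrt B\,\|\nu-\nu'\|_2.\tag{A.3}
$$

**Step 3: The instances.** An *episode* has $\Lambda$ blocks. It starts with two long forced runs, called *floods*, and continues with $\lceil w/n\rceil$ *cycles*. Each cycle consists of slots $0,\dots,J-1$. Let $p$ and $p'$ come from Lemma A.2(i) for the roots of $\chi$, with lags $n_0$ and $Nn_0$. Only slot $0$ uses test blocks.

| Run | Number of blocks | Design $y_i$ | Shift $\nu_i$ |
|---|---|---|---|
| first flood | $3N^2W$ | $(1/2,0)$ | $0$ |
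| second flood | $3NW$ | $(1/2,\phi)$ | $0$ |
| slot $0$ | $n_0$ | $(0,\sqrt a)$ | $\eta$ |
| slot $l$, for $1\le l\le N$ | $n_0$ | $(1/2,\sqrt a)$ | $\eta p_l$ |
| slot $l+Nl'$, for $1\le l,l'\le N$ | $n_0$ | $(1/2,0)$ | $\eta p_lp'_{l'}$ |

The horizon starts with $M$ consecutive *periods*. Each has $\lfloor T/(M\Lambda B)\rfloor\asymp\epsilon^2uT/w$ episodes, which is at least one by hypothesis. Leftover rounds offer $\{0\}$.

Draw $\vartheta$ uniformly from $[-\frac14,\frac14]\times[-\frac{3\Delta}2,-\frac\Delta2]$. Environment $0$ has the constant parameter $\vartheta$. Environment $c\in\{1,\dots,M\}$ differs from it only in period $c$, where block $i$ has parameter

$$
\vartheta+(\delta_i,2\Delta),\qquad\delta_i=2\nu_i-4\Delta y_{i,2}.
$$

This shifts the mean reward of $y_i$ by exactly $\nu_i$. All parameters have norm at most one.

In a cycle, $|\delta_i|\le130\eta$. In a flood, $|\delta_i|\le4\Delta\phi$. Counting runs gives $\Gamma_T\lesssim\epsilon^2uT/n$ and

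$$
P_T\lesssim1+\frac{\epsilon^2uT}n\,\eta+\frac{\epsilon^2uT}w\,\Delta\phi.
$$

By (A.1), this is the claimed path length. In case (b), $\Delta\phi=\eta/2$, so the last term is absorbed.

**Step 4: Indistinguishability.** Fix a test block $I$ in period $c$. We show that the laws of the memory at its start under environments $0$ and $c$, averaged over $\vartheta$, are within total variation $1/2$.

Let $\nu$ be the sequence of shifts in environment $c$, equal to zero before period $c$. Call a sequence *negligible* if $\sqrt B$ times its Euclidean norm is at most $N^{O(1)}/\ell$, with an exponent independent of $C_0$. We will find a negligible $\tilde\nu$ and a vector $\psi$, neither depending on $\vartheta$, such that

$$
\mathrm{In}(\nu)\equiv\mathrm{In}\big(\tilde\nu+(y_i^\top\psi)_{i<I}\big),\qquad2|\psi_1|+|\psi_2|/\Delta\le1/10.\tag{A.4}
$$

This suffices. By (A.3), for large $C_0$ the memory is within total variation $1/10$ of its law under the constant parameter $\vartheta+\psi$. Translating the prior by $\psi$ costs at most another $1/10$.

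*Completed cycles vanish.* Up to a common polynomial factor, a completed cycle contributes

$$
\tfrac\eta2z^{(N^2+N)n_0}\big(p(z^{-n_0})-1\big)p'(z^{-Nn_0})\qquad\text{and}\qquad\eta\sqrt a\,z^{(N^2+N)n_0}p(z^{-n_0})
$$

to the two coordinates of $\mathrm{In}(\nu)$. Both are divisible by $\chi$. So if $\tau<n_0$ blocks of the current slot precede $I$, then

$$
\mathrm{In}(\nu)\equiv\eta\sqrt a\,e_2\sum_{i<\tau}z^i.
$$

The ages below $h$ form a negligible sequence by (A.2). If $\tau\le h$, we are done with $\psi=0$.

*Removing the fast modes.* Now let $\tau>h$. Then $n_0\ge2$, so $n_0\le2n/(\ell B)$. It follows that $\Lambda B\le w/2$ and $Bn_0^2/W\le n^2/w$.

Call a root $\zeta$ of $\chi$ *fast* if it comes from a time scale at most $u$, and *slow* otherwise. Fast roots satisfy $|\zeta|^m\le T^{-3}$, and slow roots satisfy $|\zeta|^\Lambda\ge1/2$. Let $\chi_f$ be the factor of $\chi$ formed by the fast roots. For $L\ge m$, put

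$$
q_L(z)=\prod_{\zeta\text{ fast}}(1-\zeta^Lz^{-L}).
$$

Then $z^{kL}q_L$ is a real polynomial divisible by $\chi_f$. The coefficients of $q_L-1$ have $\ell_1$-norm at most $(1+T^{-3})^k-1\le T^{-2}$.

Let $G=\eta\sum_{h\le i<\tau}z^i$. The coefficients of $(1-q_m)G$ are supported on the current slot and have $\ell_1$-norm at most $\eta$, so they are negligible. It remains to represent $\sqrt a\,e_2\,q_mG$, which is divisible by $\chi_f$. If there is no slow root, it is congruent to zero.

*Case (a).* For $L\le3NW$, apply Lemma A.2(ii) to the slow roots with lag $L$, and write the resulting polynomial in $z$ as $1-R_L$. Then $R_L$ has monomials $z^{lL}$, $1\le l\le N$, with coefficients of size at most $16$. Every polynomial $Y$ divisible by $\chi_f$ satisfies $Y\equiv R_LY$. Hence

$$
Y:=\sqrt a\,q_mG\cdot\frac1W\sum_{L=W}^{2W-1}R_L\ \equiv\ \sqrt a\,q_mG.
$$

Fewer than $W$ blocks separate $I$ from the second flood of its episode. The degrees in $Y$ lie in $[W,3NW)$, so they are ages in that flood. The degrees in $R_{3NW}Y$ lie in $[3NW+W,\,3NW+3N^2W)$, so they are ages in the first flood.

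Assign the coefficients of $Y/\phi$ to the second flood and those of $-R_{3NW}Y/\phi$ to the first. Applying $\mathrm{In}$ to this sequence gives

$$
\Big(\frac{Y-R_{3NW}Y}{2\phi},\ Y\Big)\equiv\sqrt a\,e_2\,q_mG.
$$

Each coefficient of $W^{-1}\sum_LR_L$ has size at most $16N/W$. Also $\|q_mG\|_1\le2\eta n_0$, and $\eta\sqrt a\le16N\epsilon/\ell$ by (A.2). Thus $\|Y\|_2\le N^{O(1)}\epsilon n_0/(\ell\sqrt W)$. The assigned sequence has norm at most $17N\|Y\|_2/\phi$, and

$$
\sqrt B\,\frac{17N\|Y\|_2}{\phi}\le\frac{N^{O(1)}}\ell\cdot\frac{\epsilon n}{\phi\sqrt w}=\frac{2N^{O(1)}}\ell.
$$

So it is negligible, and (A.4) holds with $\psi=0$.

*Case (b), with one slow root $\zeta$.* The corresponding eigenvalue is real and $B$ is even, so $\zeta\in(0,1]$. Here $W=Jn_0$, each episode has $J+2$ runs, and the designs are $\Lambda$-periodic. They take the three values $y'=(1/2,0)$, $y''=(1/2,\sqrt a)$ and $y''-y'$.

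Give block $i<I$ the lag $L_i=\Lambda$ if its age is at least $k\Lambda$. Otherwise give it the lag $L_i=m$ if blocks $i,\dots,i+h$ precede $I$ and lie in one run. At most $(k+1)(J+2)h$ blocks receive no lag, and the sums below omit them.

The polynomial $z^{I-1-i}q_{L_i}$ is divisible by $\chi_f$ and is supported on ages of blocks with design $y_i$. Moreover, $q_{L_i}(\zeta)\in[1/2,2]$, since $\zeta^{L_i}\ge1/2$. Define

$$
V=\sum_i\zeta^{I-1-i}q_{L_i}(\zeta)\,y_iy_i^\top,\qquad\psi=V^{-1}(y''-y')\,q_m(\zeta)G(\zeta).
$$

Each flood of the current episode contributes at least $2NW$ terms of weight at least $1/4$. Hence $V\succeq\frac{NW}2(y'y'^\top+y''y''^\top)$, and each of the three designs satisfies $\|y\|_{V^{-1}}^2\le8/(NW)$. Since $NJ\ge584$,

$$
|y^\top\psi|\le\frac8{NW}\cdot2\eta n_0\le\frac\eta{36}.
$$

Thus $|\psi_1|\le\eta/18$ and $|\psi_2|\le\Delta/18$, which gives the inequality in (A.4).

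Let $\nu'$ be the sequence whose entries, indexed by age, are the coefficients of $\sum_i(y_i^\top\psi)z^{I-1-i}q_{L_i}$. Both $\mathrm{In}(\nu')$ and $\sqrt a\,e_2\,q_mG$ are divisible by $\chi_f$, and they agree at $\zeta$. They are therefore congruent. Finally,

$$
\|\nu'-(y_i^\top\psi)_{i<I}\|_2\le\eta\sqrt{(k+1)(J+2)h}+\eta/T,
$$

so this difference is negligible by (A.2). This proves (A.4).

**Step 5: Regret.** Let $\mathcal R_c$ be the expected regret in environment $c$, averaged over $\vartheta$. A pull in environment $0$ costs at least $\Delta/2$. In environment $c$, a test block of period $c$ without a pull costs at least $M\Delta/2$. Write $c(I)$ for the period of block $I$. Then

$$
\mathcal R_0+\frac1M\sum_{c=1}^M\mathcal R_c\ge\frac\Delta2\sum_{I\text{ test}}\Big(\mathbb P_0(\text{pull in }I)+\mathbb P_{c(I)}(\text{no pull in }I)\Big).
$$

By Steps 2 and 4, each summand is at least $1/2$. There are $\asymp T/B$ test blocks, and $\Delta/B\asymp\epsilon$. Hence some $c$ and some value of $\vartheta$ give expected regret $\gtrsim\epsilon T$. ∎

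### A.3 Auxiliary Lemma for Theorem 1

**Lemma A.2 (Annihilating polynomials).** Let $\mathcal Z$ be a multiset of at most $K$ points of the closed unit disc, closed under conjugation. Let $N=K^3$ and let $L\ge1$ be an integer. In each case below there is a real polynomial $p(y)=1+\sum_{l=1}^Np_ly^l$ with the stated properties.

- (i) $|p_l|\le8$, and $z^{NL}p(z^{-L})$ is divisible by $\prod_{\zeta\in\mathcal Z}(z-\zeta)$.
- (ii) Provided that $|\zeta|^{NL}\ge1/2$ on $\mathcal Z$: $|p_l|\le16$, and $p(z^L)$ is divisible by $\prod_{\zeta\in\mathcal Z}(z-\zeta)$.

*Proof.* Let $r=K/(K+1)$ and $f(y)=(1-y)\sum_{i<K^2}(ry)^i$. For $|y|\le1$ we have $\mathrm{Re}(1-y)\ge0$, so $|1-ry|\ge r|1-y|$. Hence

$$
|f(y)|\le(1+r^{K^2})/r\le(1+1/K)^2.
$$

For (i), take $p(y)=\prod_\zeta f(\zeta^Ly)$, which is bounded by $e^2<8$ on the unit disc. For (ii), take $p(y)=\prod_\zeta f(\zeta^{-L}y)$, which is bounded by $8$ on the disc of radius $2^{-1/N}$. Cauchy's estimate gives the coefficient bounds. The factor $1-y$ of $f$ gives the divisibility. ∎

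## B Proof of Theorem 2

In this appendix, $\lesssim$ hides factors $(2dk\log T)^{O(1)}$. Write $f_t(x)=x^\top\theta_t^\star$ and $\nu_{j,t}=\iota\mathcal V_t^j/\beta$.

Partition the horizon into *$j$-intervals* of length $\lfloor w_j\rfloor$, the last possibly shorter. For a $j$-interval $\mathcal I$, let $C_{\mathcal I}=\max_{t\in\mathcal I}\mathcal V_t^j$, which is deterministic. Summing geometric series gives

$$
\sum_t\mathcal V_t^j\le2w_j^{3/2}P,\qquad\sum_{\mathcal I}C_{\mathcal I}\le6\sqrt{w_j}\,P.\tag{B.1}
$$

Since $\gamma_j^{w_j}\ge1/4$, the path length inside $\mathcal I$ is at most $2C_{\mathcal I}/\sqrt{w_j}$.

### B.1 Main Proof of Theorem 2

**Lemma B.1 (Clipping).** For every $x\in\mathcal X_t$ and either choice of sign,

$$
\pm(F_t-f_t)(x)\le\epsilon+\sum_{j=1}^k\min\Big\{2\Delta_{j-1},\ \big(\pm(U_t^j-f_t)(x)-\Delta_j\big)_+\Big\}.
$$

The next two lemmas concern the tuning of part (i). They hold on the event $\mathcal E$ of Appendix B.3, which has probability at least $1-T^{-2}$ and implies (1).

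**Lemma B.2 (Total disagreement).** $\sum_tD_t\lesssim T+w_k^{3/2}P$.

**Lemma B.3 (Error under agreement).** Let $j<k$ and $e_{j,t}=x_t^\top(\theta_t^j-\theta_t^\star)$. Every $j$-interval with $C_{\mathcal I}\ge1$ satisfies

$$
\sum_{t\in\mathcal I}\frac{\min\{e_{j,t}^2,1\}}{D_t}\lesssim C_{\mathcal I}^{4/3}.
$$

*Proof of Theorem 2.* When (1) holds, the AM–GM inequality and the choice of $w_j$ give

$$
|x^\top(\theta_t^j-\theta_t^\star)|\le s_t^j(x)+\tfrac12\Delta_j(1+\nu_{j,t}^2),\qquad\sum_ts_t^j(x_t)\le\epsilon T.\tag{B.2}
$$

Bounding a minimum by the geometric mean and using (B.1), we also have

$$
\sum_t\min\{2\Delta_{j-1},\Delta_j\nu_{j,t}^2\}=O\Big(\frac{Q^{3/2}P}{\beta\epsilon^{3/2}}\cdot\frac{\sqrt{\Delta_{j-1}}}{\Delta_j}\Big).\tag{B.3}
$$

**Part (ii).** The greedy rule has $F_t(x_t)\ge F_t(x_t^\star)$. Lemma B.1 and (B.2) give, for any tolerances,

$$
\mathrm{Reg}_T\le2k_\mu\Big((k+1)\epsilon T+\sum_{j,t}\min\{2\Delta_{j-1},\Delta_j\nu_{j,t}^2\}\Big).\tag{B.4}
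$$

The stated tuning has $\sqrt{\Delta_{j-1}}/\Delta_j=O(\rho/\sqrt\epsilon)$. So (B.3) is $O(\epsilon T)$ for each $j$, which proves (ii).

**Part (i).** Let $\mathbb E_t$ denote expectation over $x_t\sim p_t$, and let $\Sigma_t=\mathbb E_t[x_tx_t^\top]$, inverted on the span of $\mathcal X_t$. Differentiating (3) toward a point mass gives

$$
F_t(x)+\epsilon_t\|x\|^2_{\Sigma_t^{-1}}\le\mathbb E_tF_t(x_t)+d\epsilon_t\qquad(x\in\mathcal X_t).\tag{B.5}
$$

Define

$$
\begin{aligned}
o_{j,t}&=\min\big\{2\Delta_{j-1},\ ((U_t^j-f_t)(x_t)-\Delta_j)_+\big\},\\
m_{j,t}&=\mathbf 1\{\epsilon_t\le1\}\min\Big\{2\Delta_{j-1},\ \Big((f_t-U_t^j)(x_t^\star)-\Delta_j-\frac{\epsilon_t}k\|x_t^\star\|^2_{\Sigma_t^{-1}}\Big)_+\Big\}.
\end{aligned}
$$

If $\epsilon_t\le1$, apply (B.5) at $x_t^\star$ and then Lemma B.1. If $\epsilon_t>1$, bound the regret of the round by $2$. In both cases,

$$
f_t(x_t^\star)-\mathbb E_tf_t(x_t)\le(d+2)\min\{\epsilon_t,1\}+\sum_j\big(\mathbb E_to_{j,t}+m_{j,t}\big).
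$$

Since $o_{j,t},m_{j,t}\le4$, the complement of $\mathcal E$ contributes $\lesssim1$ to the expected sum. We use $w_k\lesssim\epsilon^{-2}$ throughout.

*Exploration.* On $\mathcal E$, Lemma B.2 gives $\sum_t\epsilon_t\lesssim\epsilon T+\epsilon^{-2}P$.

*Overestimation.* By (1), $o_{j,t}\le2s_t^j(x_t)+\mathcal V_t^j\|x_t\|_{(H_t^j)^{-1}}$. Apply Cauchy–Schwarz and (B.9) on each $j$-interval, and then (B.1). This gives $\sum_to_{j,t}\lesssim\epsilon T+\epsilon^{-2}P$.

*Underestimation at level $k$.* By (B.2), $m_{k,t}\le\min\{2\Delta_{k-1},\Delta_k\nu_{k,t}^2\}$. Since $\Delta_{k-1}=2\epsilon\rho^2$, (B.3) bounds the sum by $\lesssim\rho\epsilon^{-2}P$.

*Underestimation at level $j<k$.* Put $\bar e^2=\mathbb E_te_{j,t}^2$. We have $(f_t-U_t^j)(x_t^\star)\le\|x_t^\star\|_{\Sigma_t^{-1}}\bar e$, so

$$
m_{j,t}\le\min\{4,\ k\bar e^2/(4\epsilon_t)\}.
$$

Suppose $\epsilon_t\le1$. As $|F_t|\le2k$, (B.5) shows that $\|x\|_{\Sigma_t^{-1}}^2\le L:=(d+4k)/\epsilon_t$ on $\mathcal X_t$. Thus $e_{j,t}^2\le L\bar e^2$ surely, which implies $\mathbb E_t\min\{e_{j,t}^2,1\}\ge\min\{\bar e^2,1/L\}$. Therefore, in every round,

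$$
m_{j,t}\lesssim\frac{\mathbb E_t\min\{e_{j,t}^2,1\}}{\epsilon D_t}.
$$

If $C_{\mathcal I}\le\beta$, then on $\mathcal E$ we have $m_{j,t}=0$ throughout $\mathcal I$, by (B.2). Otherwise Lemma B.3 gives

$$
\mathbb E\sum_{t\in\mathcal I}m_{j,t}\lesssim\min\Big\{w_j\Delta_{j-1},\ \frac{C_{\mathcal I}^{4/3}}\epsilon\Big\}\le(w_j\Delta_{j-1})^{1/4}\epsilon^{-3/4}C_{\mathcal I}.
$$

By (B.1) and $\sigma_{i+1}=3\sigma_i+4$, the sum over intervals is

$$
\lesssim\epsilon^{-3/2}\big(\Delta_{j-1}/\Delta_j^3\big)^{1/4}P\lesssim\rho\epsilon^{-2}P.
$$

Altogether, $\mathbb E\,\mathrm{Reg}_T\lesssim\epsilon T+\epsilon^{-2-1/\sigma_k}P\lesssim T(P/T)^{\alpha_k}$. ∎

### B.2 Proofs of Lemmas for Theorem 2

**Proof of Lemma B.1.** By symmetry, take the plus sign, and drop $t$ and $x$. Let $S_j$ be the sum of the first $j$ minima. We show by induction that $F^j-f\le\Delta_j+S_j$. For $j=0$, this follows from $|f|\le\Delta_0$. By (2),

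$$
F^j\le F^{j-1}+\Delta_{j-1},\qquad F^j\le\max\{U^j,F^{j-1}-\Delta_{j-1}\}.
$$

The first inequality gives $F^j-f\le S_{j-1}+2\Delta_{j-1}$. The second gives $F^j-f\le S_{j-1}+\Delta_j+(U^j-f-\Delta_j)_+$. Together they complete the induction. ∎

For the next two proofs, fix $j<k$ and drop this index. The quantities $\ell_t$ and $\pi_t$ are defined in Appendix B.3.

**Proof of Lemma B.2.** Apply (1) to $\theta_t$ and Lemma B.4 to $\bar\theta_t$. With (B.10), this gives

$$
\|\theta_t-\bar\theta_t\|_{H_t}\le\beta+\mathcal V_t+\sqrt{6w\pi_t}\big(\sqrt{w_k/w}+\beta+\mathcal V_t^k\big)\lesssim1+\mathcal V_t+\sqrt{w_k\pi_t}\,(1+\mathcal V_t^k).
$$

On each $k$-interval, Cauchy–Schwarz and (B.9) give $\sum_t\sqrt{w_k\pi_t}\lesssim w_k$. Sum over the $O(T/w_k)$ intervals using (B.1), and then over $j$. ∎

**Proof of Lemma B.3.** Put $C=C_{\mathcal I}$ and $n=4C^{1/3}$. Give each round $i$ of $\mathcal I$ other than the last the weight

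$$
\frac1w+\ell_i+\pi_i+\frac{\sqrt w}C\|\theta_{i+1}^\star-\theta_i^\star\|_2.
$$

By (B.9), the total weight is $\lesssim1$. Cut $\mathcal I$ after a round whenever the weight since the previous cut exceeds $1/n$. This produces $\lesssim n$ pieces. Within a piece, the rounds other than the last have total weight at most $1/n$.

Fix a piece and $D\ge1$. Let $s$ and $t$ be its first and last rounds with disagreement at most $D$. We claim that

$$
\sum_{i=s}^t\min\{e_i^2,1\}\lesssim CD.\tag{B.6}
$$

We may assume $s<t$. Write $\|\cdot\|=\|\cdot\|_{H_s}$.

*The piece carries little information.* For $s<i\le t$, put

$$
W_i=H_i-\gamma^{i-s}H_s=(1-\gamma^{i-s})I_d+\sum_{l=s}^{i-1}\gamma^{i-1-l}x_lx_l^\top .
$$

We have $H_{l+1}\preceq(1+\ell_l)H_l$ and $\gamma^{t-s}\ge1-1/n$. Since $n\ge4$,

$$
\tfrac34H_s\preceq H_i\preceq\tfrac43H_s,\qquad W_i\preceq\tfrac3nH_s,\qquad W_i\preceq\tfrac43W_t.
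$$

Let $\tilde\theta_i=W_i^{-1}(b_i-\gamma^{i-s}b_s)$. Direct substitution and Lemma B.4 give

$$
H_i(\theta_i-\theta_s)=W_i(\tilde\theta_i-\theta_s),\qquad\|\tilde\theta_i-\theta_s^\star\|_{W_i}\le\beta+Cn^{-3/2}\lesssim\sqrt C.\tag{B.7}
$$

Set $y=\theta_s^\star-\theta_s$ and $X=\sqrt C+\|y\|_{W_t}$. Then $\|\tilde\theta_i-\theta_s\|_{W_i}\lesssim X$, and so

$$
Y:=\max_{s\le i\le t}\|\theta_i-\theta_s\|\lesssim X/\sqrt n.
$$

*The running average moves even less.* Let $\bar Y=\max_{s\le i\le t}\|\bar\theta_i-\bar\theta_s\|$. By (B.8),

$$
\|\bar\theta_{i+1}-\bar\theta_i\|\le\tfrac43\pi_i\|\theta_i-\bar\theta_i\|\le\tfrac43\pi_i(Y+D+\bar Y).
$$

Summing gives $\bar Y\le\frac4{3n}(Y+D+\bar Y)$, and hence $\bar Y\lesssim D+X/\sqrt C$. The disagreement is at most $D$ at both $s$ and $t$, so

$$
\|\theta_t-\theta_s\|\lesssim D+X/\sqrt C.
$$

*Small movement forces small error.* By (1), $\|y\|\lesssim C$. Taking the inner product of (B.7) at $i=t$ with $y$ gives

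$$
\|y\|^2_{W_t}=y^\top H_t(\theta_t-\theta_s)-y^\top W_t(\tilde\theta_t-\theta_s^\star)\lesssim CD+X\sqrt C.
$$

Hence $X^2\lesssim CD$. Now write $e_i=x_i^\top(\theta_i-\theta_s)-x_i^\top y+x_i^\top(\theta_s^\star-\theta_i^\star)$. Then

$$
\sum_{i=s}^{t-1}e_i^2\lesssim Y^2/n+X^2+C^2/n^3\lesssim CD.
$$

Round $t$ adds at most $1$, which proves (B.6).

Summing over pieces, the rounds with disagreement at most $D$ have total truncated error $\lesssim C^{4/3}D$. Apply this to the powers of two $D\le2T$, grouping rounds by $D/2<D_i\le D$. The remaining rounds have $D_i>T$ and contribute at most $1$. ∎

### B.3 Auxiliary Lemmas for Theorem 2

This subsection concerns the linear model.

**Lemma B.4 (Weighted ridge regression).** Fix weights $g_s\in[0,1]$ for $s\le T$, and fix $\lambda\ge1/T$. Put $W=\lambda I_d+\sum_sg_sx_sx_s^\top$ and $\tilde\theta=W^{-1}\sum_sg_sx_sr_s$. With probability at least $1-\delta$, every $\theta$ in the unit ball satisfies

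$$
\|\tilde\theta-\theta\|_W\le\sqrt\lambda+\sqrt{2\log(1/\delta)+d\log(1+T^2)}+\Big(\sum_sg_s\|\theta_s^\star-\theta\|_2^2\Big)^{1/2}.
$$

*Proof.* We have

$$
W(\tilde\theta-\theta)=-\lambda\theta+\sum_sg_sx_s\xi_s+\sum_sg_sx_sx_s^\top(\theta_s^\star-\theta).
$$

The first term has $W^{-1}$-norm at most $\sqrt\lambda$. For the second, apply Theorem 1 of Abbasi-Yadkori et al. (2011) to the vectors $\sqrt{g_s}x_s$ and the $1$-sub-Gaussian noise $\sqrt{g_s}\xi_s$. It bounds the squared $W^{-1}$-norm by $2\log(1/\delta)+\log\det(W/\lambda)$ with probability at least $1-\delta$. For the third, use $\|\sum_sg_sx_sa_s\|_{W^{-1}}^2\le\sum_sg_sa_s^2$, valid for all reals $a_s$. ∎

**The event $\mathcal E$.** Apply Lemma B.4 with $\delta=1/(3kT^4)$ to every $\theta_t^j$ and to the estimates in (B.7) for all pairs $s<i$. Under the tuning of part (i), apply it also to every $\bar\theta_t^j$, whose weights lie between $0$ and $\gamma_k^{t-1-s}$. Let $\mathcal E$ be the intersection of these at most $3kT^2$ events.

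Minkowski's inequality gives $\sum_{s<t}\gamma_j^{t-1-s}\|\theta_s^\star-\theta_t^\star\|_2^2\le(\mathcal V_t^j)^2$. So the first part of (1) holds on $\mathcal E$, with $\iota=1$ and

$$
\beta=1+\sqrt{2\log(3kT^4)+d\log(1+T^2)}.
$$

**Potentials.** Drop the index $j$ and let $\ell_t=\|x_t\|^2_{H_t^{-1}}\le1$. We have $I_d\preceq H_t\preceq(1+w)I_d$ and

$$
\det H_{t+1}\ge\gamma^d(1+\ell_t)\det H_t.
$$

For $j<k$ under the tuning of part (i), we have $w_k\ge2w$. Thus $c:=\gamma_k-\gamma\in[\frac1{2w},\frac1w]$ and $I_d\preceq\bar H_t\preceq2TI_d$. The definitions give

$$
\bar H_{t+1}=\gamma_k\bar H_t+cH_t,\qquad\bar\theta_{t+1}-\bar\theta_t=c\bar H_{t+1}^{-1}H_t(\theta_t-\bar\theta_t).\tag{B.8}
$$

Let $\pi_t=c\,\mathrm{tr}(\bar H_{t+1}^{-1}H_t)$. The inequality $1-z\le-\log z$, applied to eigenvalues, shows that $\pi_t\le\log\det\bar H_{t+1}-\log\det(\gamma_k\bar H_t)$. Telescoping both determinant inequalities over an interval $\mathcal I$ gives

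$$
\sum_{t\in\mathcal I}\ell_t=O(d\log T)\ \text{ if }|\mathcal I|\le w,\qquad\sum_{t\in\mathcal I}\pi_t=O(d\log T)\ \text{ if }|\mathcal I|\le w_k.\tag{B.9}
$$

The first bound holds for any tuning and implies the second part of (1). Finally, $cH_t\preceq2I_d$ gives $\bar H_{t+1}\preceq3\bar H_t$, so

$$
H_t\preceq(\pi_t/c)\bar H_{t+1}\preceq6w\pi_t\bar H_t.\tag{B.10}
$$

## C Proof of Theorem 3

Assume that (1) holds. We bound the last sum in (B.4). Fix $j$ and put $L=\lceil4w_j\log T\rceil$.

Suppose first that $\theta_{p+1}^\star=\theta_p^\star$ for all $p\in[t-L,t)$ with $p\ge1$. Then

$$
\mathcal V_t^j\le4Sw_j^{3/2}\gamma_j^{L/2}\le4S/\sqrt T,
$$

so such rounds contribute $O(1)$ in total.

There are at most $\Gamma L$ other rounds, and each contributes at most $2\Delta_{j-1}$. Their total is

$$
O\Big(\frac{\Gamma Q\Delta_{j-1}}{\epsilon\Delta_j}\log T\Big)=O\big(\Gamma Q\epsilon^{-1-1/k}\log T\big)=O(\epsilon T\log T),
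$$

because $\epsilon^{2+1/k}=Q\Gamma/T$. Summing over $j$ completes the proof. ∎
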